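# Non-convergence in generalized matching pennies through one complex variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalogiannis, Panageas and Vlatakis-Gkaragkounis exhibited a two-team zero-sum game in which gradient descent-ascent, its optimistic variant, the extragradient method and optimistic multiplicative weights all fail to converge from almost every initial condition. We give an elementary proof of their theorem for the full range of payoffs and step sizes. We record the sum of each team's strategies in one complex number, on which the gradient field acts by multiplication. The proof uses no center-stable manifold theorem, matrix inequality, computer algebra or regret bound. It also accounts for the projections onto the strategy space and, when the methods start from a single profile, confines the exceptional initial conditions to an explicit plane.

## 1 Introduction

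A basic question of learning in games is whether players who update independently settle at a Nash equilibrium. In two-player zero-sum games, optimism or extrapolation makes them do so. Kalogiannis et al. (2021) showed that these remedies can fail once each side is a team of two. Their main negative result (Theorem 3.3 there) concerns *generalized matching pennies* (GMP). In this game, gradient descent-ascent (GDA), optimistic GDA (OGDA), extragradient (EG) and optimistic multiplicative weights (OMWU) converge only from a null set of initial conditions.

**The dynamical systems point of view.** The original proof, which is the only one we know of, has five parts:

1. a case analysis over supports, showing that the equilibrium is unique;
2. a general instability theorem for GDA, based on Ky Fan's inequalities;
3. the spectra of three more Jacobians, two of them $8\times8$ and handled by computer algebra;
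4. the center-stable manifold theorem, through Daskalakis and Panageas (2018) and Lee et al. (2019);
5. an argument with coarse correlated equilibria for the other fixed points of OMWU.

The results invoked in part 4 concern local diffeomorphisms, which the projected updates are not. This needs attention, because avoidance of unstable points can fail under constraints (Nouiehed et al., 2018). The game itself has just four variables and a quadratic utility, so we ask:

> *Can the failure of all four methods be read directly from their update rules?*

**Our results.** We show that it can. Let $w$ be the complex number whose real and imaginary parts are the sums of the two teams' centered strategies. The gradient field multiplies $w$ by $2(\omega-i)$, where $\omega$ is the parameter of the game.

First, this reduces parts 2 and 3 to two scalar inequalities, one for GDA and EG and one for the optimistic methods. Second, one sign argument identifies the only possible limit of all four methods, replacing parts 1 and 5. Third, in place of part 4 we use the fact that a bounded geometric sequence with ratio of modulus above one is zero. For the projected methods we apply this to the tail of a convergent run and then go backwards in time. For OMWU we apply the same idea to the difference of two runs.

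**Related work and borrowed ideas.** The eigenvalues $-2\omega$ and $2\omega\pm2i$ of the field already appear in Kalogiannis et al. (2021). Passing from an eigenvalue to a scalar polynomial is standard in the local analysis of OGDA and EG (Daskalakis and Panageas, 2018; Azizian et al., 2019). What we add is that the corresponding coordinates of GMP also control the projections and the possible limits, so they can be used globally.

For OMWU we use the usual log-odds coordinates (see Cheung and Piliouras, 2020) and the folk argument that limits of interior trajectories are equilibria (Hofbauer and Sigmund, 1998). Our comparison of two runs is the classical cone argument of stable manifold theory (see Shub, 1987), written out in a few lines. We pull back the resulting null set as Lee et al. (2019) do.

Piliouras and Schulman (2017) studied continuous-time competition between two teams through each team's aggregate output. Letcher (2020) proved simultaneous non-convergence of many methods in a smooth unconstrained game. Computing equilibria of two-team zero-sum games is now known to be PPAD-hard (Bernasconi et al., 2026), but hardness does not determine the behavior of a method in a fixed game.

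## 2 Preliminaries

**Our setting.** Fix $\omega\in(0,1)$. Teams $A$ and $B$ have two players each, and every player chooses $H$ or $T$. A team *agrees* if its members choose alike. When both teams agree, $B$ pays $A$ one unit if their choices match and receives one unit otherwise. When just one team agrees, it receives $\omega$ from the other. When neither agrees, nothing is paid.

Let $x_j$ and $y_j$ be the probabilities of $H$ in teams $A$ and $B$, and put $u_j=x_j-\frac12$ and $v_j=y_j-\frac12$. Team $A$ minimizes, and team $B$ maximizes,
$$U=-(u_1+u_2)(v_1+v_2)-2\omega u_1u_2+2\omega v_1v_2 .$$
Write a profile as $z=(p,q)=(u_1+iv_1,\;u_2+iv_2)\in\mathbb C^2$. By *coordinates* we always mean the four real ones. The profiles form the cube $\mathcal Z=[-\frac12,\frac12]^4$, and the projection $\Pi$ onto $\mathcal Z$ clips each coordinate. The field $(-\nabla_uU,\nabla_vU)$ is the linear map
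$$F(p,q)=\big(2\omega q-i(p+q),\;\;2\omega p-i(p+q)\big).$$

**Game dynamics.** With step size $\eta>0$, the methods are
$$
\begin{aligned}
&\text{GDA, EG:} && h_t=\Pi\big(z_t+\kappa F(z_t)\big),\qquad z_{t+1}=\Pi\big(z_t+\eta F(h_t)\big),\\
&\text{OGDA:} && z_{t+1}=\Pi\big(z_t+\eta F(2z_t-z_{t-1})\big),\\
&\text{OMWU:} && \theta_{t+1}=\theta_t+\tfrac\eta4F(2z_t-z_{t-1}),\qquad z_t=\varphi(\theta_t).
\end{aligned}
$$
Here $\kappa=\eta$ for EG, and $\kappa=0$ for every other method. In OMWU, $\theta$ lists one quarter of each player's log-odds, so $\varphi$ applies $s\mapsto\frac12\tanh 2s$ to each coordinate. We start OMWU in the interior of the cube, since the boundary is null.

As in the original proof, each player is described by one probability, and an initial condition of an optimistic method is a pair $(z_{-1},z_0)$. (Projecting two probabilities per player onto the simplex gives the same updates with $\eta/2$, so that convention is covered too.) Throughout we assume the original step-size bounds:
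$$\eta_{\rm GDA}<\tfrac14,\qquad \eta_{\rm OGDA}<\min(\omega,\tfrac18),\qquad \eta_{\rm EG}<\tfrac\omega2,\qquad \eta_{\rm OMWU}<\min(\tfrac14,\tfrac\omega2). \tag{1}$$

**Sums and differences.** Let $w(z)=p+q$ and $d(z)=p-q$, and abbreviate $w_t=w(z_t)$ and $d_t=d(z_t)$. The proof rests on the identities
$$w(F(z))=2(\omega-i)\,w(z),\qquad d(F(z))=-2\omega\,d(z). \tag{2}$$
In particular, $F$ is invertible. The quarter turn $z\mapsto iz$ commutes with $F$, $\Pi$ and $\varphi$, so it takes runs to runs. Finally, $|\alpha+\beta|+|\alpha-\beta|=2\max(|\alpha|,|\beta|)$ for real $\alpha,\beta$. Hence on $\mathcal Z$,
$$|\operatorname{Re}w|+|\operatorname{Re}d|\le1,\qquad |\operatorname{Im}w|+|\operatorname{Im}d|\le1. \tag{3}$$

## 3 Main results

We state three lemmas and then the theorem. All proofs are in Appendix A.

### 3.1 Properties of GMP

The first lemma shows that clipping cannot cancel a team's sum as long as the teammates are at most one apart.

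**Lemma 3.1 (Clipping).** *Let $\hat z\in\mathbb C^2$, $z=\Pi\hat z$ and $e=w(\hat z)-w(z)$. The following hold, and likewise for imaginary parts.*

*(a) $\operatorname{Re}w(z)$ lies between $0$ and $\operatorname{Re}w(\hat z)$, and $\operatorname{Re}d(z)$ lies between $0$ and $\operatorname{Re}d(\hat z)$.*

*(b) If $\operatorname{Re}e\ne0$ and $|\operatorname{Re}w(z)|<1$, then $|\operatorname{Re}w(z)|\ge1-|\operatorname{Re}d(\hat z)|+|\operatorname{Re}e|$.*

**Lemma 3.2 (Only one limit).** *Every convergent run of any of the four methods converges to the uniform profile $z=0$.*

Next, put $\mu=2\eta(\omega-i)$ and $a=2\eta\omega$. By (2), an OGDA step before clipping produces the sum and difference
$$(1+2\mu)w_t-\mu w_{t-1}\qquad\text{and}\qquad(1-2a)d_t+a\,d_{t-1}. \tag{4}$$
Let $r,R$ be the roots of $\lambda^2-(1+2\mu)\lambda+\mu$, with $|r|\le|R|$. Then such a step multiplies $w_t-rw_{t-1}$ by $R$, and multiplies $w_t-Rw_{t-1}$ by $r$.

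**Lemma 3.3 (One expanding root).** *If $0<\eta<\min(\omega,\frac18)$, then $|R|>1$ and $0<|r|<\sqrt2/4$.*

### 3.2 Failure of the four methods

**Theorem 3.1 (Kalogiannis et al., 2021, Theorem 3.3).** *In GMP with $\omega\in(0,1)$ and step sizes satisfying (1), the initial conditions from which GDA, OGDA, EG or OMWU converges to any point form a set of Lebesgue measure zero.*

Optimistic methods are often started with $z_{-1}=z_0$, and a statement about almost every pair says nothing about this choice. The following complement covers it. It is not needed for the theorem.

**Proposition 3.1 (A single starting profile).** *Start the optimistic methods with $z_{-1}=z_0$. Then each of the four methods can converge only if the initial profile satisfies $x_1+x_2=y_1+y_2=1$.*

## 4 Conclusions and Open Problems

The four methods fail in GMP for a common reason. The field contracts the differences between teammates while it rotates and expands the team sums, and at these step sizes neither optimism nor extrapolation cancels the expansion. Our argument does not describe the limit sets of the non-convergent runs. It would be interesting to know whether the same coordinates determine them.

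## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Part (a) holds because clipping is odd, nondecreasing and 1-Lipschitz.

For (b), let $\alpha,\beta$ be the real parts of the two entries of $\hat z$. By hypothesis at least one of them is clipped, and they are not both clipped at the same end. Hence $|\operatorname{Re}e|\le\max(|\alpha|,|\beta|)-\frac12$, and
$$1+2|\operatorname{Re}e|\le|\alpha+\beta|+|\alpha-\beta|\le|\operatorname{Re}w(z)|+|\operatorname{Re}e|+|\operatorname{Re}d(\hat z)|.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

Let $z$ be the limit, with coordinates $u_j,v_j$, and let $h=\Pi(z+\kappa F(z))$. Thus $h=z$ except for EG. We use two facts.

(i) If a coordinate of $F(h)$ is positive (negative), then that coordinate of $z$ is $\frac12$ (respectively $-\frac12$). For the projected methods this follows from $z=\Pi(z+\eta F(h))$. For OMWU, $\theta_{t+1}-\theta_t\to\frac\eta4F(z)$, so that coordinate of $\theta_t$ tends to $+\infty$ (respectively $-\infty$).

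(ii) $\operatorname{Re}d(h)$ lies between $0$ and $u_1-u_2$. This follows from (2), Lemma 3.1(a) and $2\kappa\omega<1$.

Put $g=(\omega-i)w(h)$, so that $F(h)=(g-\omega d(h),\,g+\omega d(h))$. Suppose $g\neq0$. After quarter turns we may assume $\operatorname{Re}g>0$ and $\operatorname{Im}g\ge0$. By (ii), $F(h)$ is positive in the coordinate of the smaller of $u_1,u_2$. So $u_1=u_2=\frac12$ by (i). The $v$-coordinates of $F(z)$ are then at most $\omega-1<0$, whence
$$\operatorname{Im}w(z)\ge\operatorname{Im}w(h)=\frac{\operatorname{Re}g+\omega\operatorname{Im}g}{1+\omega^2}>0 .$$
The $u$-coordinates of $F(z)$ equal $\omega+\operatorname{Im}w(z)>0$, so $\operatorname{Re}w(h)=1$. This gives $\operatorname{Im}g=\omega\operatorname{Im}w(h)-1<0$, a contradiction.

Hence $g=w(h)=0$. If $\operatorname{Re}d(h)>0$, then (i) gives $u_1=-\frac12$ and $u_2=\frac12$, contradicting (ii). By quarter turns, $d(h)=0$. Thus $h=0$, so $z+\kappa F(z)=0$, and (2) gives $z=0$. $\blacksquare$

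### A.3 Proof of Lemma 3.3

We have $R+r=1+2\mu$, $Rr=\mu$ and $(R-r)^2=1+4\mu^2$. By the parallelogram law,
$$
\begin{aligned}
(|R|^2-1)(1-|r|^2)&=\tfrac12\big(|1+2\mu|^2+|1+4\mu^2|\big)-1-|\mu|^2\\
&\ge2\operatorname{Re}\mu+|\mu|^2+2\operatorname{Re}(\mu^2)\\
&=4\eta(\omega-\eta)+12\eta^2\omega^2>0 .
\end{aligned}
$$
So $|R|>1$, and $0<|r|=|\mu|/|R|<\sqrt2/4$. $\blacksquare$

### A.4 Proof of Theorem 3.1

By Lemma 3.2, a convergent run tends to $0$. For the projected methods it is therefore eventually free of clipping. For $t\ge1$, write $\hat z_t$ for the point that is clipped to give $z_t$.

**GDA and EG.** Let $\gamma=\mu$ for GDA and $\gamma=\mu+\mu^2$ for EG. In both cases $\operatorname{Re}\gamma>0$, because $\operatorname{Re}\mu=2\eta\omega$ and $\operatorname{Re}(\mu+\mu^2)>2\eta(\omega-2\eta)$. An unclipped step multiplies $w_t$ by $1+\gamma$. So a convergent run has $w_t=0$ for all large $t$.

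We now show that $w_{t+1}=0$ implies $w_t=0$. Since $a<1$, Lemma 3.1(a) puts $\operatorname{Re}d(h_t)$ between $0$ and $\operatorname{Re}d_t$. Therefore
$$|\operatorname{Re}d(\hat z_{t+1})|=|\operatorname{Re}d_t-a\operatorname{Re}d(h_t)|\le1,$$
and likewise for imaginary parts. Lemma 3.1(b) then forces $w(\hat z_{t+1})=0$, that is, $w_t=-\mu\,w(h_t)$. Consequently $w(z_t+\kappa F(z_t))=-\gamma\,w(h_t)$. By Lemma 3.1(a), this number has nonnegative inner product with $w(h_t)$, so
$$-\operatorname{Re}\gamma\cdot|w(h_t)|^2\ge0 .$$
Thus $w(h_t)=0$, and $w_t=0$.

By backward induction, every convergent run starts in the plane $w=0$, which is null.

**OGDA.** Put $\ell_t=w_t-rw_{t-1}$ and $e_t=w(\hat z_t)-w_t$. By (4),
$$\ell_t=R\,\ell_{t-1}-e_t\qquad(t\ge1). \tag{5}$$
In a convergent run $e_t$ is eventually zero. Since $|R|>1$, so is $\ell_t$.

We claim that for $T\ge2$, $\ell_T=0$ implies $e_T=0$, and hence $\ell_{T-1}=0$. Suppose $e=e_T\neq0$. After a quarter turn we may assume $|e|\le\sqrt2\,|\operatorname{Re}e|$. Put $m=1-|\operatorname{Re}d(\hat z_T)|$. Since $|w_T|=|rw_{T-1}|\le\sqrt2|r|<\frac12$, Lemma 3.1(b) gives
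$$m+|\operatorname{Re}e|\le|\operatorname{Re}w_T|<\tfrac12 . \tag{6}$$
On the other hand, (4) and $a<\frac14$ give, for every $t\ge0$,
$$|\operatorname{Re}d_{t+1}|\le|\operatorname{Re}d(\hat z_{t+1})|\le(1-2a)|\operatorname{Re}d_t|+a\le\max\big(|\operatorname{Re}d_t|,\tfrac12\big).$$
As $1-m>\frac12$, it follows that $1-m\le|\operatorname{Re}d_{T-1}|\le|\operatorname{Re}d_{T-2}|$. By (3), both $|\operatorname{Re}w_{T-1}|$ and $|\operatorname{Re}w_{T-2}|$ are at most $m$. Now $w_T=rw_{T-1}$, and $w_{T-1}=rw_{T-2}+e/R$ by (5). Hence
$$w_T=2(\operatorname{Re}r)\,w_{T-1}-|r|^2w_{T-2}-\bar r e/R .$$
Taking real parts and using $|r|<\sqrt2/4$, we get
$$|\operatorname{Re}w_T|\le(2|r|+|r|^2)\,m+\sqrt2\,|r|\,|\operatorname{Re}e|<m+|\operatorname{Re}e| .$$
This contradicts (6) and proves the claim.

Thus every convergent run satisfies $w_1=rw_0$, a closed condition on $(z_{-1},z_0)$. For almost every $z_0$, the number $c=\operatorname{Re}(rw_0)$ is not $0$ or $\pm1$. Fix such a $z_0$, and let $\alpha,\beta$ be the real parts of the entries of $\hat z_1$. If $\operatorname{Re}w_1=c$, they are not both clipped, so $c$ is one of $\alpha+\beta$, $\alpha\pm\frac12$, $\beta\pm\frac12$. Since $z_{-1}\mapsto\hat z_1$ is an invertible affine map, this confines $z_{-1}$ to five hyperplanes. By Fubini's theorem, the convergent initial pairs form a null set.

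**OMWU.** On states $X=(\theta',\theta)$, consisting of the previous and current iterates, the update is
$$G(X)=\big(\theta,\;\theta+\tfrac\eta4F(2\varphi(\theta)-\varphi(\theta'))\big).$$
Since $\varphi'(0)=1$, its derivative $L$ at $0$ is the unclipped OGDA step of size $\eta/4<\min(\omega,\frac18)$. Take $r,R$ for this step size, and put
$$\ell(X)=w(\theta)-rw(\theta'),\qquad N(X)=\max\big(|w(\theta)-Rw(\theta')|,\;|d(\theta)|,\;|d(\theta')|\big).$$
By (4), $\ell(LX)=R\,\ell(X)$ and $N(LX)\le N(X)$. Since $r\ne R$, the function $\max(|\ell|,N)$ is a norm. Let $\varepsilon=(|R|-1)/2>0$, and choose a closed ball $B$ about $0$ on which $G-L$ is $\varepsilon$-Lipschitz in this norm.

Suppose two states in $B$ have a difference $\Delta$ with $N(\Delta)\le|\ell(\Delta)|$. Then the difference $\Delta^+$ of their images satisfies
$$N(\Delta^+)\le(1+\varepsilon)|\ell(\Delta)|=(|R|-\varepsilon)|\ell(\Delta)|\le|\ell(\Delta^+)| .$$
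So the inequality persists, and $|\ell(\Delta)|$ grows by a factor of at least $1+\varepsilon$ per step while both runs stay in $B$. Let $\Gamma$ be the closed set of states whose runs never leave $B$. It follows that $\Gamma$ meets each translate of the plane $\{N=0\}$ at most once. By Fubini's theorem, $\Gamma$ is null.

Every convergent run starts in $\bigcup_{t\ge0}G^{-t}(\Gamma)$. The map $G$ is a diffeomorphism onto an open set, because $G(\theta',\theta)=(\theta,\theta^+)$ is solved by
$$\theta'=\varphi^{-1}\big(2\varphi(\theta)-\tfrac4\eta F^{-1}(\theta^+-\theta)\big).$$
Smooth maps between open subsets of the same Euclidean space take null sets to null sets. So the union is null, and so is its image under $\varphi$. $\blacksquare$

### A.5 Proof of Proposition 3.1

We must show that a convergent run has $w_0=0$. For GDA and EG this was done above.

**OGDA.** The claim in A.4 used $T\ge2$ only to obtain $|\operatorname{Re}d_{T-1}|\le|\operatorname{Re}d_{T-2}|$. When $z_{-1}=z_0$, this also holds for $T=1$. Hence $0=\ell_0=(1-r)w_0$.

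**OMWU.** Let $W_t=w(\theta_t)$, and take $\mu,r,R$ for the step size $\eta/4$. Then $|\operatorname{Im}\mu|<\frac18$, $|\mu|<\frac{\sqrt2}8$, and
$$W_{t+1}=W_t+\mu(2w_t-w_{t-1}).$$
Since $\varphi$ is odd, the mean value theorem gives $w_t=c_t\operatorname{Re}W_t+ic_t'\operatorname{Im}W_t$ with $c_t,c_t'\in(0,1]$. In a convergent run both factors tend to $1$. We have $\operatorname{Re}(w_t\overline{W_t})\ge0$ and $|\operatorname{Im}(w_t\overline{W_t})|\le\frac12|W_t|^2$. Taking the inner product with $W_t$ shows that $|W_t+2\mu w_t|\ge\frac78|W_t|$, and therefore
$$|W_{t+1}|\ge\tfrac78|W_t|-\tfrac{\sqrt2}8|W_{t-1}| .$$
Starting from $W_{-1}=W_0$, induction gives $|W_t|\ge\frac12|W_{t-1}|$ for all $t\ge0$.

If $w_0\ne0$, then $\ell_t=W_t-rW_{t-1}$ satisfies $|\ell_t|\ge(1-2|r|)|W_t|>0$ for all $t$. In a convergent run we would then have
$$\ell_{t+1}=R\,\ell_t+o(|W_t|+|W_{t-1}|)=(R+o(1))\,\ell_t ,$$
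which is incompatible with $\ell_t\to0$. $\blacksquare$
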